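# Virtualized Control over Many Fog Endpoints with Independent Outages: Exact Interplay Between Reliability and Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear plant whose controller runs simultaneously at several fog endpoints, each with its own reliability and fixed latency. The actuator adds the commands it receives, and outages are independent across time and endpoints. Each endpoint keeps the delayed state history and learns of outages after delays that obey the triangle inequality. We derive the optimum decentralized policy for a quadratic cost, among all nonlinear policies, and a necessary and sufficient condition for mean-square stabilizability.

When the unstable modes are fully actuated, the condition becomes a spectral radius test. On tree networks it reduces further to a series-parallel calculus, in which each slot of latency divides an explicit measure of reliability by the squared spectral radius of the plant. For single-input plants that no single replica can stabilize, the required number of identical non-communicating replicas grows exponentially with latency. We determine the exponent at all but finitely many reliability levels.

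## I. Introduction

A virtual controller can run at many points between an IoT node and the cloud. These points differ in how quickly they answer and in how often they fail to answer. Inaltekin, Gorlatova and Chiang [1] asked how the two properties should be weighed, and computed the minimum quadratic cost attainable at one endpoint. They found latency to be the more harmful when it also slows the request rate. They suggested that this ranking may change if a request is sent in every slot.

Software need not be placed at only one point, however. When no endpoint is reliable enough, the natural remedy is to use several. This makes the problem decentralized. An endpoint knows at once that it has missed a slot, whereas its peers find out later and meanwhile act on an incomplete picture. How much does an endpoint of given reliability and latency contribute to such a group, and when is the group sufficient?

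We answer these questions for additive commands, independent outages, fixed latencies and stored measurements, under the delay conditions of Section IV. Our contributions are the following.

- We obtain the optimum policy and cost for any number of endpoints, with fully or partially observed states. The work per stage is polynomial in the number of endpoints and in the latencies.
- We characterize mean-square stabilizability under state measurements by linear matrix inequalities whose size does not depend on the latencies. For endpoints that do not communicate, the same condition remains exact without acknowledgments.
- When every endpoint fully actuates the unstable modes, we solve the condition in closed form. Let the plant have spectral radius $a>1$, and let endpoint $j$ have reliability $p_j$ and round-trip latency $M_j$. Non-communicating endpoints, none of which suffices alone, stabilize the plant if and only if
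$$
\sum_j\frac{p_j}{p_j+a^{2M_j}\big((1-p_j)a^2-1\big)}>1. \tag{1}
$$
A scalar recursion extends this law to every tree network.
- For single-input plants, and apart from finitely many reliability levels, we find the exponential rate at which the required number of identical replicas grows with latency. The rate is set by one unstable pole, and the reliability decides which one.

Section II reviews earlier work. Sections III and IV present the architectures and the model. Section V derives the optimum policy, Section VI treats stabilizability, and Section VII gives the explicit laws. Section VIII concludes.

## II. Related Work

Control by a single decision maker subject to independent losses is treated in [2]–[4]. The model of [1] moves the losses from the link to the controller. This distinction matters here, because an endpoint has early, private knowledge of its own outages.

Zhang, Li, Xu and Fu [5] solved the quadratic problem with multiplicative noise and an input delay, and Li and Zhang [6] treated stabilization with several input delays. Tan and Zhang [7] obtained conditions for simultaneous delay and packet loss, including the scalar threshold. Frequency-domain limits for linear controllers are given in [8], [9]. These works concern a single controller, so no party knows of a loss before another does.

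On the decentralized side, our proof uses partial nestedness, due to Ho and Chu [10]. It also uses the decomposition of a policy into responses to individual disturbances, as Lamperski and Lessard [11] do for delay networks with additive noise. Viewing a random gain as a noise whose power is proportional to the signal is standard [4], [12]. In our problem the responses themselves create new private disturbances, and we prove that the resulting cascade is optimum among all policies. Asghari, Ouyang and Nayyar [13] solved a different decentralized problem, in which the losses affect measurements sent to a remote controller. Designs that combine edge and cloud controllers appear in [14], [15].

We are not aware of an earlier exact stabilizability region for controllers that have both heterogeneous latencies and privately observed outages.

## III. Fog Architectures with Several Controllers

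Our general results concern an arbitrary network. The main example is a tree whose root, labeled $0$, is the IoT node. Every other vertex is a router and may host an endpoint. Vertex $v$ has integer round-trip latency $M_v$, where $M_0=0$ and $M_v$ is nondecreasing away from the root.

In each slot a request carrying the state travels outward. An endpoint at $v$ answers the request of slot $k-M_v$ with a command for slot $k$. On its way back, that command, or its absence, is seen by every vertex it passes. Each such vertex attaches the news to the next outgoing request.

Let $i\wedge j$ be the deepest common ancestor of $i$ and $j$. The outcome of endpoint $i$ for slot $s$ can first influence the command of endpoint $j$ for slot $s+D_{ij}$, where
$$
D_{ij}=\begin{cases}0,& j\text{ is a proper ancestor of }i,\\ 1+M_j-M_{i\wedge j},&\text{otherwise.}\end{cases} \tag{2}
$$

A path describes an edge endpoint that can cover for the cloud endpoints behind it. A *star* describes endpoints that hear about each other only through the IoT node. In a star, $D_{jj}=1$ and $D_{ij}=M_j+1$ for $i\ne j$.

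## IV. Virtualized Control over Many Endpoints

### A. System Model

The IoT node is served by $m$ endpoints and evolves as
$$
x_{k+1}=A_kx_k+\sum_{j=1}^m\tau_k^jB_k^ju_k^j+w_k. \tag{3}
$$
The initial state $x_0\in\mathbb R^n$ is known. The disturbances $w_k$ are independent, with mean zero and covariances $W_k$.

The variable $\tau^j_k$ equals one if endpoint $j$ is ON when its command for slot $k$ is due, and zero otherwise. These variables are independent of each other and of the disturbances, with $\Pr\{\tau_k^j=1\}=p_j>0$. We write $q_j=1-p_j$. This is the symmetric case of [1].

The information on which $u_k^j$ may depend is
$$
H_k^j=\{x_s:s\le k-M_j\}\cup\{\tau_s^i:s\le k-D_{ij},\ 1\le i\le m\}. \tag{4}
$$
Unlike in [1], requests that arrive during an outage are stored and can be read later. We put $D_{0j}=M_j+1$ and assume the following about the integer delays.

- **(D1)** For $i,j\ge1$, we have $0\le D_{ij}\le D_{0j}$, and $D_{ij}=0$ only if $i<j$.
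- **(D2)** For $l\ge0$ and $i,j\ge1$, we have $D_{lj}\le D_{li}+D_{ij}$.

Condition (D1) says that acknowledgments accompany the state and that there are no instantaneous loops. Condition (D2) says that relaying news through another endpoint is no faster than the stated delay. The delays (2) satisfy both conditions, as the Appendix shows.

**Definition 1.** A *policy* specifies each $u_k^j$ as a measurable function of $H_k^j$.

### B. Cost Minimization Problem

For $Q_k\succeq0$ and $R_k^j\succ0$, let $J_N^\star$ be the infimum over policies of
$$
J_N=\mathsf E\Big[\sum_{k=0}^Nx_k^\top Q_kx_k+\sum_{k=0}^{N-1}\sum_{j=1}^m\tau_k^j\,u_k^{j\top}R_k^ju_k^j\Big].
$$
Time-varying matrices also cover the slower request schedules of [1], since one can set $B_k^j=0$ in unused slots.

**Definition 2.** The system is *mean-square stabilizable* if, for every $x_0$, some policy achieves
$$\sup_k\mathsf E\Big[|x_k|^2+\sum_j|u_k^j|^2\Big]<\infty.$$

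## V. Optimum Control over Many Endpoints

### A. Fully Observed State Information

We describe the policy through *events*. Event $(0,s)$ is the disturbance in slot $s$. Event $(i,s)$, for $i\ge1$, is the outcome of endpoint $i$ in slot $s$. An initial event $(*,0)$, with $D_{*j}=0$, accounts for $x_0$. The events carry the vectors
$$
e_0^*=A_0x_0,\qquad e_s^0=w_s,\qquad e_s^i=(\tau_s^i-p_i)B_s^iu_s^i. \tag{5}
$$

For each event $(i,s)$, start from $K_N=Q_N$ and compute, for $k=N-1,\dots,s$,
$$
\begin{aligned}
G_k&=\sum_{j:\ s+D_{ij}\le k}B_k^j(S_k^j)^{-1}B_k^{j\top},\\
L_k&=K_{k+1}(I+G_kK_{k+1})^{-1},\\
K_k&=Q_k+A_k^\top L_kA_k.
\end{aligned} \tag{6}
$$
Set $P_s^i=L_s$. The matrices $G_k,L_k,K_k$ depend on the event. The weights $S_k^j$ are common to all events and are given by
$$
S_k^j=\frac1{p_j}\Big(R_k^j+q_jB_k^{j\top}P_k^jB_k^j\Big). \tag{7}
$$
This definition is not circular. By (D1), for $i\ge 1$ the matrix $P_s^i$ uses $S_k^j$ only when $k>s$, or when $k=s$ and $j>i$.

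The *response* to event $(i,s)$ is defined as follows. Put $y_k=0$ for $k\le s$. Put $\bar y_s=e_s^i$, and $\bar y_k=A_ky_k$ for $k>s$. For $k\ge s$, let
$$
y_{k+1}=(I+G_kK_{k+1})^{-1}\bar y_k,\qquad
\nu_k^j=-\mathbf 1_{\{k\ge s+D_{ij}\}}(S_k^j)^{-1}B_k^{j\top}K_{k+1}y_{k+1}, \tag{8}
$$
with $\nu_k^j=0$ for $k<s$. We append $[i,s]$ when the event must be named.

**Theorem 1.** *Assume (D1) and (D2). The optimum policy, whose commands are unique up to null sets, and its cost are*
$$
u_k^j=\frac1{p_j}\sum_{(i,s):\ s+D_{ij}\le k}\nu_k^j[i,s], \tag{9}
$$
$$
J_N^\star=x_0^\top\big(Q_0+A_0^\top P_0^*A_0\big)x_0+\sum_{s=0}^{N-1}\operatorname{Tr}(P_s^0W_s). \tag{10}
$$

*Proof. Step 1: information.* Let $\mathcal Z_k=\sigma(w_s:s<k)$. Under any policy, induction on $t$ in (3) shows that the states up to time $t$ and the outcomes before time $t$ generate $\mathcal Z_t\vee\sigma(\tau_s^i:s<t)$. By (D1), $H_k^j$ therefore generates
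$$
\mathcal G_k^j=\mathcal Z_{k-M_j}\vee\sigma(\tau_s^i:s\le k-D_{ij}),
$$
which does not depend on the policy. Policies of finite cost are thus the families of square-integrable, $\mathcal G_k^j$-measurable commands. They form a linear space.

Order the events by placing $(*,0)$ first and then, slot by slot, $(1,s),\dots,(m,s),(0,s)$. Reveal $\tau_s^i$ at event $(i,s)$ and $\mathcal Z_{s+1}$ at event $(0,s)$. Every event in the sum (9) precedes $(j,k)$, so (5) and (9) define the commands recursively.

If $s+D_{ij}\le k$ and $i\ge 1$, then (D2) gives $\mathcal G_s^i\vee\sigma(\tau_s^i)\subseteq\mathcal G_k^j$. Hence (9) is a policy. The vectors (5) after the first are martingale differences in the chosen order, so responses to distinct events are orthogonal.

*Step 2: one response.* By (8),
$$y_{k+1}=\bar y_k+\sum_jB_k^j\nu_k^j.$$
Equations (6) and (8) are the usual solution of the deterministic quadratic problem with these dynamics, weights $Q_k$ and $S_k^j$, and input $j$ available from slot $s+D_{ij}$. Its minimum value is
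$$
\sum_ky_k^\top Q_ky_k+\sum_{k,j}\nu_k^{j\top}S_k^j\nu_k^j=e_s^{i\top}P_s^ie_s^i. \tag{11}
$$
Define the costate by $\lambda_N=Q_Ny_N$ and $\lambda_k=Q_ky_k+A_k^\top\lambda_{k+1}$. It is a deterministic linear function of $e_s^i$. Backward induction gives $\lambda_{k+1}=K_{k+1}y_{k+1}$ for $k\ge s$. In particular,
$$
\lambda_{s+1}=P_s^ie_s^i,\qquad B_k^{j\top}\lambda_{k+1}=-S_k^j\nu_k^j\quad\text{for }k\ge s+D_{ij}. \tag{12}
$$

*Step 3: optimality.* Since $\tau_k^jB_k^ju_k^j=p_jB_k^ju_k^j+e_k^j$, the state under (9) is $x_k=\sum_{(i,s)}y_k[i,s]$ for $k\ge1$.

Let $u+\delta$ be another policy of finite cost. Its excess cost is a positive definite quadratic term in $\delta$, plus twice
$$
\sum_{k,j}\mathsf E\Big[\tau_k^j\,\delta_k^{j\top}\Big(R_k^ju_k^j+B_k^{j\top}\sum_{(i,s)}\lambda_{k+1}[i,s]\Big)\Big]. \tag{13}
$$
Fix $(j,k)$ and divide the events into four groups.

1. *Events after $(j,k)$* contribute zero, by the martingale property.
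2. *Earlier events with $s+D_{ij}>k$* also contribute zero. If $i\ge1$, then $\tau_s^i-p_i$ is independent of $(\tau_k^j,\delta_k^j,u_s^i)$. If $i=0$, then $\tau_k^j\delta_k^j$ is determined by $\mathcal Z_s$ and the outcomes, given which $w_s$ has mean zero.
3. *The event $(j,k)$ itself*, together with the term in $R_k^j$, contributes
$$
\mathsf E\big[\delta_k^{j\top}(p_jR_k^j+p_jq_jB_k^{j\top}P_k^jB_k^j)u_k^j\big]=p_j^2\,\mathsf E\big[\delta_k^{j\top}S_k^ju_k^j\big].
$$
4. *Events with $s+D_{ij}\le k$* contribute $-p_j^2\,\mathsf E[\delta_k^{j\top}S_k^ju_k^j]$ in total. This follows from (9), (12) and the independence of $\tau_k^j$ from $\mathcal G_k^j$.

Thus (13) vanishes, which proves optimality and uniqueness.

*Step 4: cost.* By (7) and orthogonality,
$$
\mathsf E\big[\tau_k^ju_k^{j\top}R_k^ju_k^j\big]=\sum_{(i,s)}\mathsf E\big[\nu_k^j[i,s]^\top S_k^j\nu_k^j[i,s]\big]-\mathsf E\big[e_k^{j\top}P_k^je_k^j\big].
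$$
Sum over $j$ and $k$, add the state cost, and apply (11) to every event. The terms belonging to endpoint outcomes cancel, and (10) remains. ∎

Each endpoint thus scales its command by $1/p_j$, so that it delivers the intended input on average. The resulting surplus or shortfall is handled as a new disturbance. The second term of (7) charges for that disturbance in advance.

Let $\bar D=\max_jD_{0j}$. For $k\ge s+\bar D$, the recursion (6) is the same for all events, so old responses can be merged into one vector. Only $O(m\bar D)$ Riccati steps are needed per stage. For $m=1$ and $M_1=0$, the recursion reduces to that of [1, Theorem 1].

As in [1], the independent case brackets the Markov case.

**Theorem 2.** *Assume (D1), (D2) and $D_{jj}=1$. Replace the outcomes by independent Markov chains with given states in slot $-1$. Let chain $j$ be ON with probability $p_j^+$ after an ON slot and $p_j^-$ after an OFF slot, where $0<p_j^-\le p_j^+$. Then the optimum cost lies between the values of (10) at $(p_j^+)$ and at $(p_j^-)$.*

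*Proof.* Take independent public coins with success probabilities $p_j^-/p_j^+$.

An endpoint with independent outcomes of probability $p_j^+$ can imitate the chain. After a simulated OFF slot, it stays silent unless its coin succeeds. Conversely, a Markov endpoint can imitate independent outcomes of probability $p_j^-$. After a true ON slot, it stays silent unless its coin succeeds.

In both cases, anyone who knows the true outcomes up to a slot also knows the simulated ones. Any policy of the imitated system can therefore be run at the same expected cost. Some fixed realization of the coins does at least as well, and gives a policy in the sense of Definition 1. ∎

### B. Partially Observed State Information

Now replace $x_s$ in (4) by $z_s=C_sx_s+v_s$. The $v_s$ are independent of each other, of the disturbances and of the outcomes. Let $x_k^\circ$ and $z_k^\circ$ be the state and measurement under zero commands, and put
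$$
\hat x_k^\circ=\mathsf E[x_k^\circ\mid z_0^\circ,\dots,z_k^\circ],\qquad
\epsilon_k=x_k^\circ-\hat x_k^\circ,\qquad
\hat w_k=\hat x_{k+1}^\circ-A_k\hat x_k^\circ.
$$

**Theorem 3.** *Assume (D1), (D2) and partial observations. The optimum policy is (9) with $\hat w_s$ in place of $w_s$. The optimum cost is (10) with the covariance of $\hat w_s$ in place of $W_s$, plus $\sum_{k=0}^N\mathsf E[\epsilon_k^\top Q_k\epsilon_k]$.*

*Proof.* The effect of past commands can be subtracted from the measurements. Step 1 of the preceding theorem's full-state analysis therefore holds with $\mathcal Z_k=\sigma(z_0^\circ,\dots,z_k^\circ)$.

The process $x_k-\epsilon_k$ obeys (3) with disturbance $\hat w_k$. It is determined by $\mathcal Z_k$ and the outcomes, so it is orthogonal to $\epsilon_k$, and the cost splits as stated.

Finally, $\hat w_k$ is square integrable and $\mathcal Z_{k+1}$-measurable, it has mean zero given $\mathcal Z_k$, and this filtration is independent of the outcomes. The proof of Theorem 1 uses no other property of $w_k$. ∎

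## VI. Stabilizability over Many Endpoints

From now on, states are fully observed and the matrices are constant. The disturbances are i.i.d. with $W\succ0$, and $0<p_j<1$. We assume that $(A,[B^1\cdots B^m])$ is stabilizable and that $A$ has spectral radius $a>1$.

Choose coordinates in which $A$ is block diagonal according to the moduli of its eigenvalues. A subscript $+$ denotes the part belonging to moduli greater than one. Let $o_j=p_j/q_j$ be the odds that endpoint $j$ is ON.

### A. With Acknowledgments

**Theorem 4.** *Assume (D1) and (D2). The system is mean-square stabilizable if and only if there are matrices $\Omega_1,\dots,\Omega_m\succ0$ such that, for $i=1,\dots,m$,*
$$
\Gamma_i:=\sum_{j=1}^m\ \sum_{t\ge D_{ij}}A_+^{-t}B_+^j\Omega_jB_+^{j\top}(A_+^{-t})^\top\ \succ\ \frac1{o_i}B_+^i\Omega_iB_+^{i\top}. \tag{14}
$$

*Proof.* By Schur complements, (14) is equivalent to
$$
\Gamma_i\succ0,\qquad o_i^{-1}B_+^{i\top}\Gamma_i^{-1}B_+^i\prec\Omega_i^{-1}. \tag{15}
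$$

*Necessity.* Take $Q_k=I$ and $R_k^j=I$. Then $P_s^i$ depends only on $i$ and $N-s$. It is nondecreasing in $N-s$, by induction, because the minimum (11) increases with the horizon and with the weights.

Stabilizability gives $J_N^\star=O(N)$. By (10), monotonicity and $W\succ0$, the matrices $P_s^0$ are bounded. Moreover $P_s^i\preceq P_s^0$, because $D_{ij}\le D_{0j}$. Hence $P_s^i\to P^i$ as $N-s\to\infty$, and the weights converge to
$$
\Omega_j^{-1}:=p_j^{-1}I+o_j^{-1}B^{j\top}P^jB^j.
$$

Fix $e$ and consider the response to an event $(i,0)$ carrying $e$. As $N\to\infty$, these responses converge pointwise along a subsequence. By Fatou's lemma, the limit satisfies
$$
\sum_t|y_t|^2+\sum_{t,j}\nu_t^{j\top}\Omega_j^{-1}\nu_t^j\le e^\top P^ie.
$$
Since $y_t\to0$, we have $e_+=-\sum_j\sum_{t\ge D_{ij}}A_+^{-t}B_+^j\nu_t^j$. The Cauchy–Schwarz inequality gives, for every $\eta$,
$$(\eta^\top e_+)^2\le(\eta^\top\Gamma_i\eta)(e^\top P^ie).$$
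Thus $\Gamma_i\succ0$ and $e_+^\top\Gamma_i^{-1}e_+\le e^\top P^ie$. Taking $e$ in the range of $B^i$ and using the definition of $\Omega_i$ yields (15).

*Sufficiency.* Let a tilde denote the part belonging to moduli at least one. For $0\le i\le m$, define $\tilde\Gamma_i(T)$ as the sum in (14), with $(\tilde A,\tilde B^j)$ in place of $(A_+,B_+^j)$ and with $t\le T$. By controllability, it is positive definite for large $T$.

Respond to an event $(i,s)$ carrying $e$ by
$$
\nu_{s+t}^j=-\Omega_j\tilde B^{j\top}(\tilde A^{-t})^\top\tilde\Gamma_i(T)^{-1}\tilde e,\qquad D_{ij}\le t\le T,
$$
and by zero otherwise. This drives $\tilde y$ to zero, after which the rest of $y$ decays exponentially. The energy $\sum_{k,j}\nu_k^{j\top}\Omega_j^{-1}\nu_k^j$ of the response is
$$
\tilde e^\top\tilde\Gamma_i(T)^{-1}\tilde e=\max_\eta\big(2\eta^\top\tilde e-\eta^\top\tilde\Gamma_i(T)\eta\big).
$$

We check the familiar fact that modes on the unit circle cost no energy in the limit (cf. [16]). As $T\to\infty$, the maximizers $\eta_T$ and the numbers $\eta_T^\top\tilde\Gamma_i(T)\eta_T$ stay bounded. Any limit point $\eta$ therefore has $\sup_T\eta^\top\tilde\Gamma_i(T)\eta<\infty$. By controllability, $(\tilde A^{-t})^\top\eta\to0$, so $\eta$ has no component on the unit circle. The limiting energy is consequently at most $e_+^\top\Gamma_i^{-1}e_+$.

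By (15), we can now fix $T$ and $\theta<1$ such that
$$
o_i^{-1}\tilde B^{i\top}\tilde\Gamma_i(T)^{-1}\tilde B^i\preceq\theta\,\Omega_i^{-1},\qquad i=1,\dots,m. \tag{16}
$$
Use these responses in (9), treating $x_0$ as a disturbance in slot $-1$. Feasibility and orthogonality hold as in Theorem 1.

First suppose that there are no later disturbances, and put
$$
\Theta_N=\sum_{k<N}\sum_jp_j^2\,\mathsf E\big[u_k^{j\top}\Omega_j^{-1}u_k^j\big].
$$
By (16), the response to an outcome $(i,s)$ has expected energy at most $\theta p_i^2\,\mathsf E[u_s^{i\top}\Omega_i^{-1}u_s^i]$. Orthogonality gives $\Theta_N\le C|x_0|^2+\theta\Theta_N$, with $C$ independent of $N$. Each state response is square summable, so
$$
\sum_k\mathsf E\Big[|x_k|^2+\sum_j|u_k^j|^2\Big]\le C'|x_0|^2. \tag{17}
$$

In general, the closed loop is linear in $(x_0,w_0,w_1,\dots)$, with coefficients that depend only on the outcomes. The contributions of different disturbances are orthogonal, and each is distributed as a time shift of the process in (17) started from that disturbance. The second moments at any time are therefore at most $C'(|x_0|^2+\operatorname{Tr}W)$. ∎

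The series in (14) are obtained from Lyapunov equations. The test thus consists of $m$ linear matrix inequalities, each of the order of $A_+$.

The round-trip latencies enter only through the delays $D_{ij}$ with $i\ge1$. Late news of a disturbance raises the cost but cannot destroy stabilizability. Late news of an outage can.

### B. Without Acknowledgments

In a star, acknowledgments are the only explicit coordination between endpoints. Once they are removed, the convexity argument of Theorem 1 no longer applies. The stabilizability region nevertheless stays the same. The proof signals through small changes in the commands, an idea that goes back to Bismut [17] and to Sandell and Athans [18].

**Theorem 5.** *Suppose that $u_k^j$ may depend only on $\{x_s:s\le k-M_j\}$ and $\{\tau_s^j:s<k\}$. Then the system is mean-square stabilizable if and only if (14) is feasible for the star delays.*

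*Proof.* Necessity follows from Theorem 4, since the endpoints now know less. For sufficiency, endpoints with $B^j=0$ can be discarded.

Take the disturbance-free policy of (17), and choose $L$ such that $\mathsf E|x_L|^2\le|x_0|^2/64$ for all $x_0$. Under this policy, endpoint $j$ is silent before slot $M_j$, and no command depends on its outcomes in those slots. Choose a finite set $\mathcal N$ of unit vectors such that every unit vector $x$ has some $\bar x\in\mathcal N$ with $|A^L(x-\bar x)|\le1/8$.

For initial states in $\mathcal N$, the commands before slot $L$ take finitely many values. Add a fixed vector $\eta_j$ to every command of endpoint $j$ from slot $M_j$ on. Choose these vectors with two properties:

- They change $x_L$ by at most $1/8$ for every outcome pattern.
- For each $\bar x$, each $k<L$ and each pattern of earlier outcomes, the sum $\sum_{j:M_j\le k}\tau_k^jB^ju_k^j$ determines the outcomes that appear in it.

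The second property excludes only finitely many proper affine subspaces, so both can be met. Let $2\delta>0$ be the smallest distance between two sums that must be distinguished.

Divide time into epochs of length $L$. In an epoch that starts at state $x\neq 0$, use the commands for the point $\bar x$ assigned to $x/|x|$, multiplied by $|x|$. If $x=0$, stay silent. Endpoint $j$ knows $x$ from slot $M_j$ of the epoch. It decodes the outcomes successively from the increments $x_{s+1}-Ax_s$, choosing the nearest possible sum. In slot $k$ it has the increments for $s\le k-M_j-1$, which are exactly the ones it needs.

Let $w^*$ be the largest disturbance norm in the epoch. If $w^*<\delta|x|$, all decoding is correct. The final state is then $|x|\xi+O(w^*)$, where $\xi$ is the normalized disturbance-free final state and $\mathsf E[|\xi|^2\mid x]\le(3/8)^2$.

Otherwise $|x|\le w^*/\delta$. All commands are $O(|x|)$ whatever is decoded, so the final state is $O(w^*)$.

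The $L^2$ norm of the state after an epoch is therefore at most $3/8$ of its previous value, plus a constant. Within an epoch, states and commands are $O(|x|+w^*)$. ∎

## VII. Interplay Between Reliability and Latency

### A. Fully Actuated Unstable Modes

We say that the unstable modes are *fully actuated* if every $B_+^j$ has full row rank. This includes every plant with a single unstable mode that all endpoints can influence. We write $\rho$ for the spectral radius.

**Theorem 6.** *Assume (D1) and (D2). Mean-square stabilizability implies*
$$
\rho\Big(\big[\,o_j\,a^{-2D_{ij}}\big]_{i,j=1}^m\Big)>1-a^{-2}. \tag{18}
$$
*If the unstable modes are fully actuated, (18) is also sufficient.*

*Proof.* Let $\eta^*$ be a left eigenvector of $A_+$ for an eigenvalue of modulus $a$, and put $\pi_j=\eta^*B_+^j\Omega_jB_+^{j\top}\eta/o_j\ge0$. Evaluating (14) at $\eta$ gives
$$\sum_jo_ja^{-2D_{ij}}\pi_j>(1-a^{-2})\pi_i\qquad\text{for all }i.$$
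In particular $\pi\ne0$, and (18) follows from the Collatz–Wielandt bound.

Conversely, (18) persists when $a$ is replaced by a slightly larger $r$. Let $\pi>0$ be the Perron vector of the matrix for $r$. Choose $\Omega\succ0$ with $A_+\Omega A_+^\top\preceq r^2\Omega$, so that $A_+^{-t}\Omega(A_+^{-t})^\top\succeq r^{-2t}\Omega$. By full row rank, there are $\Omega_j\succ0$ with $B_+^j\Omega_jB_+^{j\top}=o_j\pi_j\Omega$. Then
$$
\Gamma_i\succeq\frac{\sum_jo_jr^{-2D_{ij}}\pi_j}{1-r^{-2}}\,\Omega\succ\pi_i\Omega,
$$
which is (14). ∎

For one endpoint that knows its own outages, $D_{11}=1$ and (18) is the classical condition $qa^2<1$, at any latency. If losses are instead reported only with the state, then $D_{11}=M+1$. This gives the threshold $q<1/(a^{2M+2}-a^{2M}+1)$ of [7].

On a tree, the test can be evaluated one vertex at a time. Put $p_v=o_v=0$ and $q_v=1$ at vertices that host no endpoint. Define
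$$
\phi_\Delta(c)=\frac{c}{c+a^{2\Delta}(1-c)}\quad\text{for }0\le c\le1,\qquad \phi_\Delta(c)=c\quad\text{for }c>1.
$$
Starting from the leaves, assign to each vertex the *share*
$$
c_v=\frac{o_v}{a^2-1}+\frac1{q_v}\sum_{l\text{ child of }v}\phi_{M_l-M_v}(c_l). \tag{19}
$$

**Theorem 7.** *Assume that the delays are given by (2) and that the unstable modes are fully actuated. Then the system is mean-square stabilizable if and only if $c_0>1$. For a star with $q_ja^2\ge1$ for all $j$, this condition is (1), with or without acknowledgments.*

*Proof.* Put $\alpha=a^{-2}$ and let $T_v$ be the subtree rooted at $v$. We claim that if every proper descendant of $v$ has share at most one, then some positive vector $\pi$ on $T_v$ satisfies
$$
\sum_{j\in T_v}\alpha^{1+M_j-M_v}o_j\pi_j=c_v, \tag{20}
$$
$$
(1-\alpha)\pi_i-\sum_{j\in T_v}\alpha^{D_{ij}}o_j\pi_j=1-c_v\qquad\text{for all }i\in T_v. \tag{21}
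$$

We argue by induction from the leaves. Set $\pi_v=1/(1-\alpha)$. For each child $l$, write $\Delta=M_l-M_v$ and $c_l'=\phi_\Delta(c_l)$. On $T_l$, use the vector already constructed, multiplied by the positive number
$$\frac{1}{q_v\,(1-c_l+\alpha^\Delta c_l)}.$$
After this scaling, the left side of (21) for $T_l$ equals $(1-c_l')/q_v$, and
$$\sum_{j\in T_l}\alpha^{1+M_j-M_v}o_j\pi_j=c_l'/q_v.$$

Since $\alpha o_v\pi_v=o_v/(a^2-1)$, summing over the children proves (20). Equation (21) for $i=v$ follows, because $D_{vj}=1+M_j-M_v$ on $T_v$.

For $i\in T_l$, we have $D_{iv}=0$, and $D_{ij}=1+M_j-M_v$ for $j$ in the subtree of any other child. The left side of (21) is therefore
$$
\frac{1-c_l'}{q_v}-\sum_{l'\ne l}\frac{c_{l'}'}{q_v}-\frac{o_v}{1-\alpha}=\frac1{q_v}-o_v-c_v=1-c_v.
$$
This proves the claim.

Since $\pi>0$, equation (21) shows that the matrix $[\alpha^{D_{ij}}o_j]$ on $T_v$ has spectral radius above $1-\alpha$ exactly when $c_v>1$. Vertices without endpoints add only zero columns, which do not affect the spectral radius.

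If all shares are at most one, apply this to the root: (18) fails. Otherwise, apply it to a deepest vertex with share above one. A principal submatrix then satisfies (18), and hence so does the whole matrix. In that case $c_0>1$, because shares above one propagate to the root in (19). Theorem 6 now gives the first assertion.

For a star, $c_j=o_j/(a^2-1)$ and $(1-c_j)/c_j=(q_ja^2-1)/p_j$, so $c_0$ is the sum in (1). Theorem 5 removes the acknowledgments. ∎

The recursion reads like the reduction of an electrical circuit. A subtree of share $c<1$ acts as a single endpoint with odds $(a^2-1)c$, and three rules apply.

- **Parallel branches:** the odds $p/q$ add.
- **An endpoint in front of a subtree:** the outage probabilities $q$ multiply.
- **One slot of latency:** the quantity $p/(qa^2-1)$ is divided by $a^2$.

The third rule is the exact rate of exchange between reliability and latency.

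**Virtual Controller Placement:** Take $a=2$. A star of endpoints with $p=0.5$ needs $4$, $10$ or $34$ of them at latency $0$, $1$ or $2$. With $p=0.7$ it needs $2$, $3$ or $6$.

Topology matters as well. An edge endpoint with $p=0.6$ and zero latency needs the help of five endpoints with $p=0.5$ and latency one if they are on separate branches. It needs only two if their commands pass through it.

Since (19) is monotone in the shares of the children, a cheapest stabilizing placement on a tree with integer prices can be found by dynamic programming. One keeps, for each subtree and budget, the largest attainable share.

### B. Single-Input Plants

Now let $m$ identical endpoints form a star, each with reliability $p=1-q$, latency $M$ and input vector $b$. List the eigenvalues of $A_+$ with multiplicity as $|\lambda_1|\ge\dots\ge|\lambda_d|>1$. Put
$$\Gamma=\sum_{t\ge1}A_+^{-t}b_+b_+^\top(A_+^{-t})^\top\succ0.$$

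**Theorem 8.** *With or without acknowledgments, this system is mean-square stabilizable if and only if*
$$
b_+^\top\Big(\Gamma+(m-1)A_+^{-M}\Gamma(A_+^{-M})^\top\Big)^{-1}b_+<\frac pq. \tag{22}
$$
*Let $m^\star(M)$ be the least such $m$. If $q\prod_{l\le d}|\lambda_l|^2<1$, then $m^\star(M)=1$ for all $M$. If instead*
$$q\prod_{l<r}|\lambda_l|^2<1<q\prod_{l\le r}|\lambda_l|^2$$
*for some $r$, then*
$$
\lim_{M\to\infty}\frac{\log m^\star(M)}{M}=2\log|\lambda_r|. \tag{23}
$$

*Proof.* The $\Omega_j$ are positive scalars. Summing (14) over $i$ and dividing by $\sum_j\Omega_j$ shows that they may all be taken equal to one. Then (15) is (22), and Theorem 5 covers the case without acknowledgments.

Let $R\geq1$ differ from every $|\lambda_l|$. Let a subscript $f$ denote the block of eigenvalues with modulus above $R$, and $s$ the remaining block of $A_+$. Taking determinants in $A_f\Gamma_fA_f^\top=\Gamma_f+b_fb_f^\top$ gives
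$$
1+b_f^\top\Gamma_f^{-1}b_f=\prod_{|\lambda_l|>R}|\lambda_l|^2. \tag{24}
$$
With $R=1$, this settles the case $m=1$.

Now let $R>1$ and $m=1+\lceil R^{2M}\rceil$. The left side of (22) equals
$$
\max_\eta\Big(2\eta^\top b_+-\eta^\top\Gamma\eta-(m-1)\big|\Gamma^{1/2}(A_+^{-M})^\top\eta\big|^2\Big).
$$
The maximizers are bounded uniformly in $M$. The last term tends to zero for fixed $\eta$ with $\eta_s=0$, and it is always at least $\kappa_M|\eta_s|^2$ with $\kappa_M\to\infty$. The maximum therefore converges to $b_f^\top\Gamma_f^{-1}b_f$.

By (24), condition (22) holds for large $M$ if $R>|\lambda_r|$, and fails for large $M$ if $R<|\lambda_r|$. Its left side is decreasing in $m$, so (23) follows. ∎

Each replica is reliable enough to hold the $r-1$ fastest modes on its own, and latency plays no part in that task. The remaining modes require the replicas to correct each other. The fastest of those modes sets the price of latency. As reliability improves, the exponent descends through the unstable spectrum in steps, and it drops to zero once one replica suffices.

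## VIII. Conclusions, Future Work and Discussions

We have solved the quadratic control problem for fog endpoints with additive commands, independent outages, stored measurements and delays satisfying (D1) and (D2). We have also found the exact stabilizability region. Under these assumptions, the results show when each of reliability and latency governs stabilizability. For one endpoint that knows its outages and receives a request in every slot, only reliability matters. Once identical non-communicating replicas must cover for each other, latency is exponentially expensive, at the rates given by (1) and (23).

Three cases remain open. For Markov outages, we have only the bounds of Theorem 2. If requests that arrive during an outage are lost, our conditions remain necessary, but we have not shown them to be sufficient. Finally, an actuator that selects among the commands it receives, instead of adding them, leads to a different problem and may have a different region.

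## Appendix: The Tree Delays Satisfy (D1) and (D2)

Number the endpoints so that descendants precede ancestors. Then (D1) is immediate, and (2) with $i=0$ gives $D_{0j}=M_j+1$.

For (D2), we may assume that $j$ is not a proper ancestor of $l$, since otherwise $D_{lj}=0$. There are three cases.

1. *$i$ is a proper ancestor of $l$.* Then $j$ is not a proper ancestor of $i$, and $M_{i\wedge j}\le M_{l\wedge j}$. Hence $D_{lj}\le D_{ij}$.
2. *Case 1 fails, and $j$ is a proper ancestor of $i$.* If $l=j$, then $D_{lj}=1\le D_{li}$. Otherwise $l$ lies outside the subtree of $j$, so $l\wedge i=l\wedge j$. Since $M_j\le M_i$, again $D_{lj}\le D_{li}$.
3. *Neither case holds.* Both $l\wedge i$ and $i\wedge j$ are ancestors of $i$, and the shallower one is a common ancestor of $l$ and $j$. Therefore $M_{l\wedge i}+M_{i\wedge j}\le M_{l\wedge j}+M_i$, which gives $D_{li}+D_{ij}\ge D_{lj}$. ∎

## References

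[1] H. Inaltekin, M. Gorlatova and M. Chiang, "Virtualized control over fog: Interplay between reliability and latency," arXiv:1712.00100, 2017.

[2] O. C. Imer, S. Yüksel and T. Başar, "Optimal control of LTI systems over unreliable communication links," *Automatica*, vol. 42, 2006.

[3] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

[4] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, 2005.

[5] H. Zhang, L. Li, J. Xu and M. Fu, "Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] L. Li and H. Zhang, "Stabilization of discrete-time systems with multiplicative noise and multiple delays in the control variable," *SIAM J. Control Optim.*, vol. 54, 2016.

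[7] C. Tan and H. Zhang, "Necessary and sufficient stabilizing conditions for networked control systems with simultaneous transmission delay and packet dropout," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] T. Qi, J. Chen, W. Su and M. Fu, "Control under stochastic multiplicative uncertainties: Part I, fundamental conditions of stabilizability," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] "Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback," arXiv:2402.04074, 2024.

[10] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[11] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015.

[12] J. Lu and R. E. Skelton, "Mean-square small gain theorem for stochastic control: Discrete-time case," *IEEE Trans. Autom. Control*, vol. 47, 2002.

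[13] S. M. Asghari, Y. Ouyang and A. Nayyar, "Optimal local and remote controllers with unreliable uplink channels," arXiv:1611.07175, 2016.

[14] "Optimal control selection over the edge-cloud continuum," arXiv:2503.07349, 2025.

[15] "From inference accuracy to closed-loop safety: Designing learning-enabled edge/cloud cyber-physical systems," arXiv:2612.24608, 2026.

[16] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Control Optim.*, vol. 42, 2003.

[17] J.-M. Bismut, "An example of interaction between information and control: The transparency of a game," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[18] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, 1974.
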